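# Separated Subtrees: A Short Proof of Size-Independent Inference in Binary Tree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozlov and Singh stated that, in a tree of binary nodes with sensitivities bounded away from one and priors bounded away from zero, a query can be answered to any prescribed relative accuracy in time independent of the size of the tree. We give a short, self-contained proof. The query and the evidence are covered by small disjoint subtrees, which are nearly independent under the prior distribution. Only the subtree containing the query is evaluated. The proof needs no arc reversals, no posterior sensitivities, and no preprocessing of the tree. It also reduces the factor $N^2$ in the stated running time to $N$, where $N$ is the number of instantiated nodes.

## 1 INTRODUCTION

A tree belief network is a rooted tree of random variables in which each node other than the root is drawn from a distribution determined by its parent. Probabilistic inference asks for the distribution of a *query* node when the values of some *instantiated* nodes are known. Message passing solves this problem exactly in time linear in the size of the tree [Pearl, 1988]. After preprocessing, logarithmic time per instantiation and per query is enough [Delcher et al., 1996].

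Kozlov and Singh [1995, Theorem 1] stated that, for a class of binary trees, allowing a small relative error removes the dependence on size altogether. Their paper explains that sensitivities multiply along a chain, but refers to a companion work for the proof. We could not obtain that work and have found no other proof, so we cannot compare arguments line by line. The chain observation alone is not enough: instantiating nodes beside a chain can make its ends strongly dependent, however long it is (Example 1).

Other work on weak and distant dependencies includes link strengths [Boerlage, 1992] and localized partial evaluation [Draper and Hanks, 1994]. Chen et al. [2017] bound the absolute error of local inference under Dobrushin's condition, which limits the total influence of all the neighbors of a node. Rajput and Kumar [2026] bound the absolute error of discarding evidence in symmetric binary trees, provided that each discarded node is the only active evidence in its branch at the query. The theorem of Kozlov and Singh concerns relative error. It allows arbitrary degrees, arbitrarily placed evidence, and conditional probabilities equal to zero.

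Our approach is to factor the *prior* probability of the query and the evidence approximately, and to condition on the evidence only once, at the end. Section 2 fixes the notations. Section 3 proves that events separated by a long path are nearly independent, and constructs a small forest whose components are separated in this way. Section 4 deduces the theorem, and Section 5 gives two examples.

## 2 NOTATIONS

Nodes $x_i$ take the values 0 (*false*) and 1 (*true*). The letter $p$ always denotes the prior distribution, and we write $p(i)$ for $p(x_i=1)$ and $p(\bar i)$ for $p(x_i=0)$. The *sensitivity* of an arc $x_j\to x_i$ is $S_{ij}=p(i|j)-p(i|\bar j)$. As a function of $x_j$, the probability $p(i|x_j)$ has slope $S_{ij}$ and mean $p(i)$, so

$$p(i|x_j)-p(i)=S_{ij}\,\bigl(x_j-p(j)\bigr). \tag{1}$$

We write $T_i$ for the set consisting of $x_i$ and its descendants. The joint distribution is the prior of the root times the conditional probabilities of the arcs. Hence, *given $x_i$, the nodes in $T_i$ are independent of the nodes outside $T_i$.*

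Throughout, we assume that for every arc and every node

$$|S_{ij}|<\alpha<1,\qquad p(i)\,p(\bar i)>\eta>0. \tag{2}$$

In particular, both values of every node have probability greater than $\eta$.

The *evidence* $e$ assigns values to a set $I$ of $N\ge 1$ nodes, with $p(e)>0$. The query node is $x_q$, and we may assume $x_q\notin I$. We call the $N+1$ nodes of $I\cup\{x_q\}$ *marked*. For $0<\epsilon<1$, put

$$\delta=\frac{\epsilon}{3N},\qquad L=\lceil\log_\alpha(\eta\delta)\rceil,\qquad\text{so that}\quad \alpha^L\le\eta\delta. \tag{3}$$

Each node stores its prior, a pointer to its parent, and the sensitivity of the arc from its parent. These give the conditional probabilities by (1). Each node also has a few scratch fields, which a query clears after use. Arithmetic and pointer operations have unit cost.

## 3 SEPARATED SUBTREES

### 3.1 A LONG PATH GIVES NEAR INDEPENDENCE

The first lemma is a tree version of the standard $\psi$-mixing estimate for finite Markov chains [Blum et al., 1963; Bradley, 2005]. The one-arc identity in its proof is the update rule of Kozlov and Singh.

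**Lemma 1** *Let $x_t$ be an ancestor of $x_r$ at distance at least $L$. If the event $A$ depends only on nodes in $T_r$, and the event $B$ only on nodes outside $T_t$, then*

$$(1-\delta)\,p(A)\,p(B)\le p(A,B)\le(1+\delta)\,p(A)\,p(B).$$

**Proof:** We may assume $p(B)>0$. For each arc $x_j\to x_i$ on the path from $x_t$ to $x_r$, the node $x_i$ is independent of $B$ given $x_j$. Averaging (1) with respect to $p(x_j|B)$ therefore gives

$$p(i|B)-p(i)=S_{ij}\,\bigl(p(j|B)-p(j)\bigr).$$

The path has at least $L$ arcs, so for both values of $x_r$,

$$\bigl|p(x_r|B)-p(x_r)\bigr|\le\alpha^L\le\eta\delta\le\delta\,p(x_r).$$

Multiply by $p(A|x_r)$ and sum over $x_r$. Since $A$ is independent of $B$ given $x_r$, we get $|p(A|B)-p(A)|\le\delta\,p(A)$. □

### 3.2 A SMALL FOREST WITH LONG STEMS

We grow a forest $F$ inside the network, starting from the marked nodes and no arcs. A node of $F$ is a *key node* if it is marked or has at least two children in $F$. To *climb* from a node is to add to $F$ the $L$ arcs above it, with their endpoints, stopping early if the root is reached. There is one rule:

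> *Climb once from every key node, including those that become key nodes along the way.*

The *top* of a component of $F$ is its node nearest to the root.

**Lemma 2** *There are at most $2N+1$ climbs. When they are finished, each component of $F$ that does not contain the root has a node $x_r$, at least $L$ arcs below its top, such that all marked nodes of the component lie in $T_r$.*

**Proof:** An unmarked node enters $F$ only as the parent of another node, so every leaf of $F$ is marked. A rooted forest with at most $N+1$ leaves has at most $N$ nodes with two or more children. Thus there are never more than $2N+1$ key nodes, and a key node stays a key node.

A node of $F$ that is not a key node is unmarked and has exactly one child in $F$. Descend from the top of the component through such nodes to the first key node $x_r$. All marked nodes of the component lie in $T_r$. The climb from $x_r$ lies in the component and did not reach the root, so it has $L$ arcs. □

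## 4 PROBABILISTIC INFERENCE

The algorithm, shown in Figure 1, keeps only the evidence in the component of the query.

```
method query(x_q, e) {
    F = the marked nodes, with no arcs;
    while (some key node of F has not been climbed from) {
        climb from it;
    }
    e' = the part of e in the component of F containing x_q;
    return p(x_q | e');
}
```

Figure 1: Algorithm for Approximate Inference with a Single Query Node

**Theorem 1** *Let a tree of binary nodes satisfy (2), let $e$ be evidence on $N$ nodes with $p(e)>0$, and let $0<\epsilon<1$. For each $a\in\{0,1\}$, the algorithm in Figure 1 returns $p(x_q=a\,|\,e)$ with relative error less than $\exp(\epsilon)-1$, and returns zero if this probability is zero. Whatever the size of the network, its running time is*

$$O\bigl(N\,\lceil\log_\alpha(\eta\epsilon/2N)\rceil\bigr).$$

This is the theorem of Kozlov and Singh with $N$ in place of their factor $N^2$. The ceiling makes explicit that the logarithm counts steps.

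**Proof:** *Error.* List the components $C_1,\dots,C_m$ of $F$ in order of nondecreasing depth of their tops. Each contains a marked node, so $m\le N+1$.

Let $k\ge2$, and let $x_t$ be the top of $C_k$. Then $x_t$ is not the root. Moreover, no earlier component has a node in $T_t$. If one did, the path to that node from the earlier component's top, which is no deeper than $x_t$, would pass through $x_t$, and the two components would meet.

Fix $a$, and let $A_k$ be the event that the marked nodes in $C_k$ have the values prescribed by $e$ and by $x_q=a$. By Lemma 2 and the preceding paragraph, Lemma 1 applies to $A=A_k$ and $B=A_1\cap\dots\cap A_{k-1}$ for each $k=2,\dots,m$. These at most $N$ applications give

$$p(x_q=a,\,e)=\theta_a\prod_{k=1}^m p(A_k)=\theta_a\,c\,p(x_q=a,\,e'),\qquad (1-\delta)^N\le\theta_a\le(1+\delta)^N. \tag{4}$$

Here $c$ is the product over the components not containing $x_q$, so it does not depend on $a$. Summing (4) over $a$ gives $p(e)=\theta\,c\,p(e')$ for some $\theta$ in the same interval. Since $p(e)>0$, we can divide:

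$$p(x_q=a\,|\,e')=\frac{\theta}{\theta_a}\;p(x_q=a\,|\,e).$$

As $\delta<1/3$, both $\theta/\theta_a$ and its reciprocal are at most

$$\left(\frac{1+\delta}{1-\delta}\right)^N\le(1+3\delta)^N<\exp(\epsilon).$$

This proves the error bound.

*Time.* Each node of $F$ keeps a list of its children in $F$ and a flag recording whether the arc from its parent is in $F$. The marked nodes are queued for climbing at the start, and an unmarked node is queued when it acquires a second child. A climb then costs $O(L)$, so by Lemma 2 the forest has size $O(NL)$ and is built in time $O(NL)$.

Now let $x_t$ be the top of the component containing $x_q$. The joint distribution of this component is $p(x_t)$ times the conditional probabilities of its arcs. We sum it from the leaves up, as in [Pearl, 1988]:

$$\lambda_j(x_j)=\chi_j(x_j)\prod_{i:\;x_j\to x_i\text{ in }F}\ \sum_{x_i}p(x_i|x_j)\,\lambda_i(x_i),\qquad p(x_q=a,\,e')=\sum_{x_t}p(x_t)\,\lambda_t(x_t).$$

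Here $\chi_j(x_j)$ is 0 if the node is marked and $x_j$ differs from its prescribed value, and is 1 otherwise. Doing this for both values of $a$ and normalizing takes time $O(NL)$.

Finally, $\eta<1/4$ gives $(\eta\epsilon/2N)^2<\eta\delta$, so $L\le2\lceil\log_\alpha(\eta\epsilon/2N)\rceil$. □

## 5 EXAMPLES

**Example 1** *Could one simply discard all evidence farther than $L$ from the query?*

Let $N$ be even. Take a chain $x_1\to\dots\to x_N$ in which $x_1$ is true with probability $1/3$, a true node is always followed by a false one, and a false node is followed by a fair coin toss. Every $x_k$ is then true with probability $1/3$. For $k<N$, give $x_k$ a further child $y_k$, which is true with probability $1/2$ if $x_k=1$ and with probability $\tau\in(0,1/2)$ if $x_k=0$. Condition (2) holds with $\alpha=.9$ and $\eta=.1$ for every $\tau$. Instantiate all the $y_k$ to 1 and $x_N$ to $b$, and query $x_1$.

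The posterior probability of a configuration of the chain ending in $b$ is proportional to its prior times $(2\tau)^{-s}$, where $s$ is the number of ones among $x_1,\dots,x_{N-1}$. Its prior does not depend on $\tau$, and is positive exactly when no two ones are adjacent. As $\tau\to0$, the configurations that keep positive probability are therefore the allowed ones with largest $s$.

For $b=0$ the only such configuration is $1010\ldots10$, so $p(x_1=0\,|\,e)$ tends to zero. For $b=1$ one of them is $0101\ldots01$, so $p(x_1=0\,|\,e)$ has a positive limit.

**Answer:** No. A node at distance $N-1$ can change the result by an unbounded factor, while $L=O(\log N)$ for fixed $\epsilon$. In Figure 1 the climbs join all these nodes into one component, and no evidence is discarded.

**Example 2** *A network satisfies (2) with $\alpha=.5$ and $\eta=.1$. How much of it is read when $N=10$ and $\epsilon=.01$?*

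By (3), $\eta\delta=1/30000$ and $L=15$. By Lemma 2 there are at most 21 climbs.

**Answer:** At most 315 arcs, wherever the evidence lies.

## DISCUSSION

The tools in the proof are familiar: decay along a chain, the count of branching nodes in a forest, and the fact that a bound on the ratio of two distributions gives a bound on the ratio of their conditionals (see, for instance, [Chan and Darwiche, 2005]). The contribution here is the climbing rule together with the ordering of components by depth. They reduce the error analysis to repeated use of Lemma 1 under the prior, so the way sensitivities change under instantiation never has to be estimated. Depths appear only in the analysis. The algorithm needs no depths, distances, or common ancestors to be computed in advance.

The argument also applies to trees whose nodes have a bounded number of states. Assume that every state has prior probability greater than $\eta$. Assume also that, on each arc, any two parent states give child distributions at total variation distance less than $\alpha$. Each arc then contracts total variation distance by the factor $\alpha$ [Dobrushin, 1956]. This gives the bound $|p(x_r|B)-p(x_r)|\le\alpha^L$ in Lemma 1, and the rest of the proof is unchanged.

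## References

Blum, J. R., Hanson, D. L., and Koopmans, L. H. (1963). On the strong law of large numbers for a class of stochastic processes. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete*, 2:1–11.

Boerlage, B. (1992). *Link Strength in Bayesian Networks*. M.Sc. thesis, University of British Columbia.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, 2:107–144.

Chan, H. and Darwiche, A. (2005). A distance measure for bounding probabilistic belief change. *International Journal of Approximate Reasoning*, 38:149–174.

Chen, J., Peng, J., and Liu, Q. (2017). Efficient localized inference for large graphical models. arXiv:1710.10404.

Delcher, A. L., Grove, A. J., Kasif, S., and Pearl, J. (1996). Logarithmic-time updates and queries in probabilistic networks. *Journal of Artificial Intelligence Research*, 4:37–59.

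Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains I. *Theory of Probability and Its Applications*, 1:65–80.

Draper, D. L. and Hanks, S. (1994). Localized partial evaluation of belief networks. In *Proceedings of UAI-94*. arXiv:1302.6800.

Kozlov, A. V. and Singh, J. P. (1995). Sensitivities: An alternative to conditional probabilities for Bayesian belief networks. In *Proceedings of UAI-95*. arXiv:1302.4969.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Rajput, S. K. and Kumar, R. (2026). Trail-weighted influence scores for approximate outcome prediction in Bayesian networks. arXiv:2610.27366.
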